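# How Many Low-Rank Adaptors Replace an Ensemble?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Low-Rank Adaptive Learning (FLoRAL) replaces an ensemble of full models by a shared base and $C$ adaptors of rank $r$, which each client mixes with its own router. We ask when this loses no expressive power against an ensemble of $J\le C$ models. For an $m\times n$ layer, let $\bar\rho=r(m+n-r)/(mn)$. If $m,n,r$ are even and $C\bar\rho\ge J$, one explicit set of routers represents almost every real ensemble exactly. If $C\bar\rho<J-1$, routers fixed in advance represent almost none, and learning the routers lowers this bound by at most $J(C-1)/(mn)$. For square layers with $n,r$ even and fixed routers, $J-1$ is the exact threshold whenever $C\le J^2/4$ or $J\ge5$ is odd. In particular, with one adaptor for each of $C\ge4$ clusters, the threshold rank is $n(1-1/\sqrt C)$. The results concern the existence of weights, not their training.

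## 1 Introduction

Clients in federated learning often fall into a few groups that need different models. One can keep a full model for each group, at a memory cost proportional to the number of groups. Almansoori, Horváth and Takáč [1] propose FLoRAL, which keeps one base model and a pool of low-rank adaptors. It competes with an ensemble in their experiments, although they note that the ensemble is more expressive. They ask how the size and the number of adaptors trade off against accuracy.

We study the endpoint of this trade-off, where the adaptors can reproduce the ensemble. A simple construction assigns each row of an $n\times n$ layer to $J-1$ adaptors. This *row splitting* uses total rank $(J-1)n$, so its adaptors store twice as many numbers as the $J-1$ extra models they replace. Counting parameters suggests that much less could suffice.

There are three reasons to distrust that count. Low-rank parameterizations can have hidden redundancies. Polynomial equations with complex solutions need not have real ones. Finally, a client uses the same router in every layer, so routers cannot be tuned to a particular layer. We show that, for even dimensions and ranks, the count is nevertheless correct to within one full model, and is often exact.

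**Contributions.**

1. We construct routers, depending only on $C$ and $J$, that represent almost every real ensemble once $C\bar\rho\ge J$, for even $m,n,r$. They serve all such layers of a network simultaneously.
2. For square layers with $n,r$ even, we obtain the exact trade-off for fixed routers,
$$r\ \ge\ n\Big(1-\sqrt{1-(J-1)/C}\Big),$$
when $J\le C\le J^2/4$, and for all $C\ge J$ when $J\ge5$ is odd.
3. We prove a lower bound that allows learned routers. A constant-factor shortage of parameters leaves a constant fraction of the heterogeneity of Gaussian tasks unexplained, in every dimension.

## 2 Related Work

**Mixtures of models.** IFCA [2] and FedEM [3] personalize by selecting or mixing full models. FLoRAL [1] shares the base across the components. Its analysis covers convergence and gradient variance, but not expressivity.

**LoRA.** Zeng and Lee [4] determine the ranks needed to adapt a frozen network to one target. For a single layer and a generic target, full rank is needed. Block et al. [5] recover a shared base from tasks that are assumed to be low-rank perturbations of it. We assume no relation between the tasks.

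**Tensor decompositions.** Removing the base gives a decomposition into block terms of multilinear rank $(1,r,r)$, whose uniqueness is studied in [6, 7]. For rank-one terms over $\mathbb C$, the factor-two saving over row splitting is classical [8, 9]. Those results choose the mixing coefficients from the tensor, which here would mean a different router in each layer. The general passage from complex to real decompositions loses a factor of two [10]. We fix the coefficients in advance, allow any even rank, and avoid this loss.

**Schubert calculus.** For $C=J$, the complex problem is a Schubert problem, related to tight fusion frames [11]. The real case $C=J=4$, $m=n=2r$ follows from the four-subspace problem solved by Fehér and Matszangosz [12]. We borrow the degree-doubling correspondence between complex and real Grassmannians that they describe. Our dimension count follows Schofield's method for quiver representations [13], and our compactification is modeled on Strømme's description of Quot schemes [14]. To our knowledge, the real threshold for $C=J>4$ and the thresholds for soft routers are new.

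## 3 Preliminary

**Notation.** We write $[N]=\{1,\dots,N\}$. Adaptors are indexed by $c\in[C]$ and ensemble members by $j\in[J]$, where $2\le J\le C$. Layers are $m\times n$ with $1\le r\le m\le n$, after transposing if necessary. The simplex is $\Delta^{C-1}$, and $\|\cdot\|$ is the operator norm. "Almost every" refers to Lebesgue measure.

### 3.1 Mixtures of Adaptors

Routers $\boldsymbol\pi^1,\dots,\boldsymbol\pi^J\in\Delta^{C-1}$ *represent* a tuple $(W^1,\dots,W^J)$ of real $m\times n$ matrices if there are real $W,L_1,\dots,L_C$ with
$$W^j=W+\sum_{c=1}^C\boldsymbol\pi^j_cL_c\quad\text{for all }j,\qquad \operatorname{rank}L_c\le r. \tag{1}$$
This is the FLoRAL parameterization of a layer. It includes the channel+filter convolution adaptor of [1], which is a low-rank matrix of size $c_{out}k_2\times c_{in}k_1$.

### 3.2 Budget and Routers

The budget of an adaptor in [1] is $\rho=r(m+n)/(mn)$. Removing the $r^2$ redundant parameters of its factorization gives the *effective budget*
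$$\bar\rho=\frac{r(m+n-r)}{mn}.$$
We use the *cosine routers*
$$\boldsymbol\pi^j_c=\frac{1+\cos\big((C-J+j)\theta_c\big)}{C},\qquad \theta_c=\frac{(2c-1)\pi}{2C}. \tag{2}$$

## 4 Analysis

**Assumption 4.1 (Sufficient budget).** We have $C\bar\rho\ge J-1$, and at least one of the following holds:

- (a) $C\bar\rho+Cr\min\{r,m-r\}/(mn)\ge J$;
- (b) $m=n$, and $J\ge5$ is odd.

For $r\le m/2$, condition (a) is simply $C\rho\ge J$.

**Theorem 4.2 (Exact representation).** *Let $m,n,r$ be even and let Assumption 4.1 hold. Then the cosine routers represent almost every tuple in $(\mathbb R^{m\times n})^J$. If $C=J$, so do the one-hot routers $\boldsymbol\pi^j_c=\mathbf 1\{j=c\}$.*

The converse needs no parity assumption.

**Theorem 4.3 (Lower bound).** *Let $D=(J-1)mn$. Let $p=Cr(m+n-r)$ if the routers are fixed in advance, and add $J(C-1)$ to $p$ if they may depend on the tuple. Suppose $p\le(1-\delta)D$ with $\delta>0$. Then the closure of the represented tuples has measure zero. If the $W^j$ have independent $\mathcal N(0,1)$ entries, then with probability at least $1-2^{-D}$, every represented tuple $(\hat W^j)$ satisfies*
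$$\sum_j\|W^j-\hat W^j\|_F^2\ \ge\ e^{-18/\delta}D .$$

The left side is the total excess squared loss in linear regression with isotropic inputs. For the best single shared model, its expectation is $D$.

**Corollary 4.4 (Thresholds).** *Let $m,n,r$ be even.*

1. *If $C\bar\rho\ge J$, the cosine routers represent almost every tuple.*
2. *Let $m=n$, and suppose that $C\le J^2/4$ or that $J\ge5$ is odd. Some fixed routers represent almost every tuple if and only if $r\ge n\big(1-\sqrt{1-(J-1)/C}\big)$.*

**Discussion.** For $C=J\ge4$, the total adaptor rank at the threshold is $(C-\sqrt C)n$. One-hot routing over a frozen base needs $Cn$, and row splitting needs $(C-1)n$. Choosing the base optimally therefore saves $\sqrt C$ full ranks instead of one.

**Remark 4.5.** None of the qualifications can simply be dropped.

- *Budget.* For $J=2$ and $m=n$, the difference $W^1-W^2$ has rank at most $Cr$, so generic tuples need $Cr\ge n$. This means $C\bar\rho\ge2-r/n$, which tends to $J$ as $r/n\to0$. Thus both ends of the window $[J-1,J]$ occur.
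- *Parity.* For $C=J=4$ and $m=n=2r$ with $r$ odd, an open set of tuples has no one-hot representation. This is [12, Theorem 2.8], applied to the graphs of the matrices.
- *Almost every.* For $W^j=jI_n$ and one-hot routers, the kernels of the $L_j$ are eigenspaces of $W$ for distinct eigenvalues. Exact representation then forces $r\ge n(1-1/C)$.

The proof of Theorem 4.2 first solves the problem over $\mathbb C$ at half the size. It then adds solutions at infinity and uses an Euler class to obtain a real solution at full size. Finally, it shows that a small change of the tasks makes any solution at infinity finite. All proofs are in Appendix A.

## 5 Practical Implications

**Whole networks.** Since (2) does not depend on the layer, the result extends across an architecture.

**Corollary 5.1.** *Suppose each parameter block of a network either satisfies the hypotheses of Theorem 4.2 or has unrestricted adaptors, as biases do in [1]. Then almost every ensemble of $J$ networks is represented, with the same routers in all blocks. For finitely many clients with continuous losses, the infimum of the FLoRAL objective is at most that of $J$ full models, whether each client selects one model or takes a convex combination of their weights.*

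**Size of the weights.** With one adaptor per cluster, every tuple can be approximated under a norm bound that is independent of $n$ and $C$.

**Corollary 5.2.** *Let $C=J\ge4$, let $m=n$ and $r$ be even, and let $r\ge n(1-1/\sqrt C)$. For every tuple with $\|W^j\|\le1$ and every $\epsilon\in(0,1/2]$, there are $W$ and $L_j$ with $\operatorname{rank}L_j\le r$, $\|W\|\le1/\epsilon$ and $\|W^j-W-L_j\|\le3\epsilon$.*

**Choosing $r$ and $C$.** For a $1024\times1024$ layer and fixed routers, Corollary 4.4 gives the following values.

| Models $J$ | Adaptors $C$ | Least even rank | Row splitting |
|---|---|---|---|
| 4 | 4 | 512 | 768 |
| 10 | 10 | 702 | 922 |
| 10 | 20 | 266 | 461 |
| 9 | 515 | 8 | 16 |

The main experiments of [1] use $C=J$ and nominal budgets of at most 10%, far below the threshold. Their accuracy therefore cannot be explained by an ability to reproduce arbitrary ensemble weights.

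## 6 Conclusion

For even dimensions and ranks, we located the budget at which adaptors reproduce an ensemble to within one full model, and exactly for a wide range of square layers. Several questions remain.

- What is the exact threshold when $J-1\le C\bar\rho<J$ and Assumption 4.1 fails?
- Can the representations be found efficiently? Our proof is topological.
- What is the optimal approximation error below the threshold?

## A Proofs

Put $g=C-J$, $\ell=J-2$ and $\lambda_c=\cos\theta_c$. The $\lambda_c$ are distinct. Over $\mathbb F\in\{\mathbb R,\mathbb C\}$, call $T\in(\mathbb F^{m\times n})^C$ *decomposable* if there are a matrix polynomial $R$ and matrices $L_c$ over $\mathbb F$ with
$$T_c=R(\lambda_c)+L_c,\qquad \deg R\le g,\qquad \operatorname{rank}L_c\le r. \tag{3}$$
Every $T$ is decomposable if $r=m$, so in A.2–A.4 we assume $r<m$.

### A.1 Reducing to interpolation

**Lemma A.1 (Reduction).** *If the real decomposable tuples are dense, the conclusion of Theorem 4.2 holds.*

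*Proof.* The vectors $\phi_i=(\cos i\theta_c)_c$, $0\le i<C$, form the orthogonal discrete cosine basis, and $\phi_C=0$. Hence the routers $\boldsymbol\pi^j=(\phi_0+\phi_{g+j})/C$ lie in the simplex and are linearly independent. The map $T\mapsto(\sum_c\boldsymbol\pi^j_cT_c)_j$ is therefore onto.

The values at the $\lambda_c$ of a polynomial of degree at most $g$ form a vector in the span of $\phi_0,\dots,\phi_g$. So $W=\sum_c\boldsymbol\pi^j_cR(\lambda_c)$ does not depend on $j$, and the map sends (3) to (1). If $C=J$, then $g=0$ and (3) is itself a one-hot representation.

In both cases the represented tuples are dense. Their complement is semialgebraic with empty interior, so it has measure zero. ∎

### A.2 Finding complex solutions

Consider $r$-dimensional subspaces $U_c\subset\mathbb C^m$ and $(n-r)$-dimensional subspaces $B_c\subset\mathbb C^n$. An *obstruction* for $(U,B)$ is a nonzero $n\times m$ matrix polynomial $N$ of degree at most $\ell$ such that
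$$N(\lambda_c)U_c=0,\qquad \operatorname{im}N(\lambda_c)\subset B_c\qquad\text{for all }c.$$

We use two standard facts (see [14]). Vector bundles on $\mathbb P^1$ are sums of line bundles $\mathcal O(a)$. The quotients of $\mathcal O^m$ of given rank and degree form a Quot scheme, whose tangent space at $Q$ is $\operatorname{Hom}(\ker(\mathcal O^m\to Q),Q)$.

**Lemma A.2 (No obstruction).** *Under Assumption 4.1, some $(U,B)$ has no obstruction.*

*Proof.* Suppose every $(U,B)$ has one. View an obstruction as a sheaf map $N:\mathcal O^m\to\mathcal O(\ell)^n$. Its image $Q$ is a vector bundle of rank $d\ge1$ and degree $e\in[0,\ell d]$. Let $Z_c$ be the kernel of the fiber map $Q|_{\lambda_c}\to\mathbb C^n$. Set
$$h_c=\dim Z_c,\qquad d_c=d-h_c=\operatorname{rank}N(\lambda_c)\le m-r,\qquad H=\sum_ch_c .$$
Enlarge $Q$ to a bundle $Q'$ by adjoining, near each $\lambda_c$, the sections $\sigma/(\lambda-\lambda_c)$ with $\sigma(\lambda_c)\in Z_c$. Then $Q'$ depends only on $(Q,Z)$, has degree $e+H$, and still injects into $\mathcal O(\ell)^n$.

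There are finitely many types $(d,e,h_1,\dots,h_C)$. Fix one that occurs for a dense constructible set of $(U,B)$.

*Counting dimensions.* The summands of $Q$ have nonnegative degree, and those of $\ker N$ have nonpositive degree. So the tangent space to the Quot scheme has dimension $me+d(m-d)$. Choosing the $Z_c$ adds $\sum_ch_cd_c$. Requiring $U_c$ to map to zero in $Q|_{\lambda_c}/Z_c$ has codimension $rd_c$. Since generic $U$ occurs,
$$\Delta_1:=me+d(m-d)+\sum_cd_c(h_c-r)\ge0 .$$

The summands of $Q'$ have degree at most $\ell$, so $\operatorname{Hom}(Q',\mathcal O(\ell)^n)$ has dimension $n((J-1)d-e-H)$. Requiring $B_c\supset\operatorname{im}N(\lambda_c)$ has codimension $rd_c$. Put
$$\Delta_2:=n\big((J-1)d-e-H\big)-r\sum_cd_c .$$
The triples $(N,U,B)$ of our type have dimension at most $\dim\{(U,B)\}+\Delta_1+\Delta_2$. They dominate the pairs $(U,B)$, and $N$ can be rescaled, so $\Delta_1+\Delta_2\ge1$. As $n\ge m$, it follows that $\frac nm\Delta_1+\Delta_2>0$. The degree $e$ cancels in this expression.

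Set $x=r/m$, $y=r/n$, $t=d/m$, $u=1-t$ and $\eta_c=h_c/d$. Then $y\le x$ and $\bar\rho=x+y-xy$. Dividing by $nd$ gives
$$\sum_c\big[\eta_c+(1-\eta_c)(x+y-t\eta_c)\big]<J-t .$$
Equivalently,
$$C\bar\rho+\sum_c\psi(\eta_c)<J-t,\qquad \psi(\eta):=(\eta-x)(\eta-y)+u\eta(1-\eta). \tag{4}$$

*Case (a).* Let $\gamma=J/C-\bar\rho$. Condition (a) and $J\le C$ give
$$\gamma\le\min\{xy,\ y(1-x),\ (1-x)(1-y)\}.$$
We claim that $\psi(\eta)\ge u\gamma$ for each $\eta=\eta_c$. The bound $d_c\le m-r$ reads $x-\eta\le u(1-\eta)$. So if $y\le\eta\le x$, then
$$\psi(\eta)\ge uy(1-\eta)\ge uy(1-x)\ge u\gamma .$$
Otherwise $(\eta-x)(\eta-y)\ge0$, and
$$\psi(\eta)\ge u\big[(\eta-x)(\eta-y)+\eta(1-\eta)\big]=u\big[(1-\eta)xy+\eta(1-x)(1-y)\big]. \tag{5}$$
This is again at least $u\gamma$. The left side of (4) is thus at least $tC\bar\rho+uJ\ge J-t$, a contradiction.

*Case (b).* Now $x=y$. If $x\ge1/2$, then $\gamma\le(1-x)^2\le x(1-x)$, so (a) holds. Assume $x<1/2$, and write $J=2i+1$ with $i\ge2$. From $2Cx\ge C\bar\rho\ge2i$ we get $Cx\ge i$.

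For generic $B$, no nonzero vector polynomial of degree less than $i$ takes a value in $B_c$ at every $\lambda_c$. This condition is open, so one example suffices. Define $B_c$ by the vanishing of coordinates $(c-1)r+1,\dots,cr$ modulo $n$. Each coordinate must then vanish at $i$ or more nodes. Likewise, for generic $U$, no nonzero row polynomial of degree less than $i$ annihilates $U_c$ at every $\lambda_c$. Take an obstruction of our type for such a pair $(U,B)$.

A summand $\mathcal O(a)$ of $Q$ gives a nonzero vector polynomial of degree at most $\ell-a$ with values in the $B_c$. Hence $a\le\ell-i=i-1$. A summand $\mathcal O(a)$ of $Q'$ gives a nonzero row polynomial $\mathcal O^m\to Q'\to\mathcal O(a)$. It annihilates the $U_c$, because $Q|_{\lambda_c}\to Q'|_{\lambda_c}$ kills $Z_c$. Hence $a\ge i$.

It follows that $H=\deg Q'-\deg Q\ge d$, that is, $\sum_c\eta_c\ge1$. Since $x=y$, (5) holds for every $\eta$, and
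$$\sum_c\psi(\eta_c)\ge u\Big[Cx^2+(1-2x)\sum_c\eta_c\Big]\ge u\,[2x+1-2x]=u .$$
The left side of (4) is at least $J-1+u=J-t$, again a contradiction. ∎

**Lemma A.3 (Complex solutions).** *Under Assumption 4.1, a generic complex tuple is decomposable.*

*Proof.* Take $(U,B)$ from Lemma A.2, and choose $L_c$ with image $U_c$ and kernel $B_c$. It suffices to show that $(R,L)\mapsto(R(\lambda_c)+L_c)_c$, with each $L_c$ ranging over rank-$r$ matrices, has surjective differential there.

Let $(N_c)$ annihilate the image of the differential under the trace pairing. Varying $L_c$ gives $N_cL_c=0$ and $L_cN_c=0$. Varying $R$ gives $N_c=\omega_cN(\lambda_c)$ for some $N$ of degree at most $\ell$, where $\omega_c=\prod_{c'\ne c}(\lambda_c-\lambda_{c'})^{-1}$. Indeed, $\sum_c\omega_c\lambda_c^a=0$ for $a\le C-2=g+\ell$, and the dimensions match. If $N\ne0$, it is an obstruction. Hence $N=0$. ∎

### A.3 Adding solutions at infinity

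A *pencil* is a pair of linear maps $\alpha,\beta:G_0\to G_1$. A *subpencil* is a pair of subspaces $S_i\subset G_i$ with $\alpha S_0+\beta S_0\subset S_1$.

We use the following consequence of Kronecker's normal form, valid over $\mathbb R$ and $\mathbb C$ [15, 16]. If $\dim G_0<\dim G_1$, the pencils have an open dense orbit under changes of bases. It is the orbit of a direct sum of blocks $(f\mapsto f,\ f\mapsto\lambda f)$, each mapping scalar polynomials of degree less than $a$ to those of degree at most $a$, with sizes $a$ differing by at most one.

Let $F_0$ and $F_1$ be the $\mathbb F^m$-valued polynomials of degree less than $g$ and at most $g$, respectively. Given $(n-r)$-dimensional subspaces $B_c\subset\mathbb F^n$, set
$$M_0=\bigoplus_cB_c,\qquad M_1=M_0\oplus\mathbb F^n,\qquad G_i=M_i\oplus F_i .$$
Given also $T$, define
$$\alpha(b,f)=(b,0,f),\qquad \beta(b,f)=\Big((\lambda_cb_c)_c,\ \sum_cb_c,\ \lambda f+\sum_cT_cb_c\Big). \tag{6}$$
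Then $F=(F_0,F_1)$ is a subpencil, and it lies in the open orbit for its size. A *weak solution* is a triple $(T,B,S)$ in which $S$ is a subpencil of (6) with $\dim S_i=\dim M_i$. It is *regular* if $S_i\cap F_i=0$ for $i=0,1$.

**Lemma A.4 (Regular solutions).** *Regular weak solutions correspond bijectively to triples $(T,B,R)$ with $\deg R\le g$ and $(T_c-R(\lambda_c))B_c=0$ for all $c$. In particular, their $T$ is decomposable.*

*Proof.* Write $S_i$ as the graph of $w_i:M_i\to F_i$, and define $R(\lambda)v=w_1(0,v)$. Invariance under $\alpha$ says that $w_1(b,0)=w_0b$. Invariance under $\beta$ then says that, for $b$ in the summand $B_c$,
$$(R(\lambda)-T_c)b=(\lambda-\lambda_c)w_0b .$$
Such a $w_0$ exists exactly when the left side vanishes at $\lambda_c$, and it is then unique. ∎

**Lemma A.5 (Smoothing).** *Over either field, every weak solution is a limit of regular ones.*

*Proof.* We first perturb the pencil and $S$, keeping $F$ a subpencil. We then restore the form (6).

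*Step 1.* Let $P=S\cap F$, and assume $P\ne0$. Since $P_0+\lambda P_0\subset P_1$, we have $\dim P_0<\dim P_1$. Choose decompositions
$$F_i=P_i\oplus F_i',\qquad S_i=P_i\oplus S_i',\qquad G_i=P_i\oplus F_i'\oplus S_i'\oplus E_i .$$
Here $\dim E_i=\dim P_i$. For $a\in\{\alpha,\beta\}$, write $a_{PE}$ for the block $E_0\to P_1$, and similarly for the other blocks.

Perturb the blocks $a_{PP}$ and $a_{EE}$ arbitrarily little so that both pencils lie in the dense orbit. This keeps $F$ and $S$ invariant. It also provides isomorphisms $X_i:P_i\to E_i$ with $a_{EE}X_0=X_1a_{PP}$ for both $a$. Define
$$S_i^\epsilon=(I+\epsilon X_i)P_i\oplus S_i',\qquad
a^\epsilon=\begin{cases}a-\epsilon(a_{PE}+a_{F'E})X_0&\text{on }P_0,\\ a+\epsilon X_1a_{PS'}&\text{on }S_0',\\ a&\text{on }F_0'\oplus E_0.\end{cases}$$
Then $a^\epsilon F_0\subset F_1$. For $v\in P_0$ and $s\in S_0'$,
$$a^\epsilon(v+\epsilon X_0v)=(I+\epsilon X_1)a_{PP}v+\epsilon a_{S'E}X_0v,$$
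$$a^\epsilon s=(I+\epsilon X_1)a_{PS'}s+a_{S'S'}s .$$
So $S^\epsilon$ is a subpencil, and $S^\epsilon\cap F=0$ for $\epsilon\ne0$.

*Step 2.* Consider two operations on (6):

- changing the bases of $G_0$ and $G_1$ while preserving $F$;
- varying the inclusions $B_c\to\mathbb F^n$ and the maps $T_c|_{B_c}$, which amounts to varying $(T,B)$.

We claim that together they give a submersion, at (6), onto the pencils that preserve $F$. An infinitesimal change of bases $(\xi_0,\xi_1)$ changes $a$ by $\xi_1a-a\xi_0$. We reduce an arbitrary variation $(\dot\alpha,\dot\beta)$ preserving $F$ to zero.

Since $F$ has an open orbit, we may assume that both maps vanish on $F_0$. Using a $\xi_1$ supported on the summand $M_0$ of $G_1$, we may also assume $\dot\alpha=0$.

Next take any $\xi_0$ vanishing on $F_0$ and any $A:\mathbb F^n\to G_1$, and put $\xi_1(b,v,f)=\alpha\xi_0b+Av$. This leaves $\alpha$ and $\beta|_{F_0}$ unchanged. On the summand $B_c$, it changes $\beta$ by
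$$(\lambda_c\alpha-\beta)\xi_0|_{B_c}+A|_{B_c}.$$
For each $c$, choose the $B_c$-component of $A$ to cancel the block $B_c\to B_c$ of $\dot\beta$. Now $\dot\beta(B_c)$ lies in the subspace $\{b_c=0\}$ of $G_1$.

Because the nodes are distinct, this subspace is spanned by $\operatorname{im}(\lambda_c\alpha-\beta)$, the summand $\mathbb F^n$, and the constant polynomials. The first part is cancelled by $\xi_0|_{B_c}$, and the other two by the second operation. These choices are independent for different $c$, which proves the claim.

By the submersion theorem, a change of bases near the identity that preserves $F$ puts the pencil of Step 1 in the form (6) for a nearby $(T,B)$. It carries $S^\epsilon$ to a nearby regular solution. ∎

### A.4 Passing to real solutions

Let $\mathcal Y_{\mathbb F}(m,n,r)$ be the compact manifold of all $(B,S_0,S_1)$ with $S_i\subset G_i$ and $\dim S_i=\dim M_i$. It is a tower of Grassmann bundles. For each $T$, the maps (6) define a section of
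$$\mathcal E=\operatorname{Hom}(S_0,G_1/S_1)^{\oplus2},$$
whose zeros are the weak solutions for $T$. With $s=n-r$,
$$\begin{aligned}\nu:=\dim\mathcal Y-\operatorname{rank}\mathcal E&=Csr+Csgm+(Cs+n)(g+1)m-2Cs(g+1)m\\&=Csr+(g+1)mn-Csm .\end{aligned}$$

**Lemma A.6 (Top Chern class).** *Under Assumption 4.1, $c_{\rm top}(\mathcal E)\ne0$ in $H^*(\mathcal Y_{\mathbb C};\mathbb Q)$.*

*Proof.* By Lemma A.4, a regular solution is a choice of $(B,R)$, followed by a choice of $T$ subject to $Csm$ independent linear conditions. Regular solutions thus form an irreducible variety of dimension $Cmn+\nu$. By Lemma A.5, so do all weak solutions. By Lemma A.3, their projection to $T$ is dominant.

For generic $T$, the zero set of the section is therefore nonempty and of pure dimension $\nu$. A zero scheme of the expected dimension in a smooth variety represents the top Chern class, with positive multiplicities [17, Proposition 14.1]. A nonzero effective cycle in a projective variety has positive degree, so its rational class is nonzero. ∎

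**Lemma A.7 (Real weak solutions).** *If $m,n,r$ are even and Assumption 4.1 holds, every real $T$ has a real weak solution.*

*Proof.* Assumption 4.1 is unchanged when $m,n,r$ are halved. We compare $\mathcal Y_{\mathbb C}(m/2,n/2,r/2)$ with $\mathcal Y_{\mathbb R}(m,n,r)$. Every tautological or trivial bundle in the second tower has twice the rank of its counterpart in the first.

Recall the ring isomorphism
$$H^*(\mathrm{Gr}_a(\mathbb C^b);\mathbb Q)\cong H^*(\mathrm{Gr}_{2a}(\mathbb R^{2b});\mathbb Q),$$
which sends the Chern classes of the tautological bundles to the Pontryagin classes of their counterparts (see [12, Section 3]).

This extends to our towers by induction. Passing to a Grassmann bundle of a complex bundle $G$ adjoins the classes of $S$ and $G/S$, subject to $c(S)c(G/S)=c(G)$. Rational Pontryagin classes satisfy the same relation. Each $G$ in our towers is a sum of trivial and earlier tautological bundles, so $c(G)$ corresponds to $p(G)$. Hence $c_i\mapsto p_i$ defines a ring homomorphism at the next stage. By the Leray–Hirsch theorem it maps a basis to a basis, so it is an isomorphism.

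For complex bundles $S,V$ with Chern roots $s_i,v_j$,
$$c_{\rm top}(\operatorname{Hom}(S,V))=\prod_{i,j}(v_j-s_i).$$
For real bundles of even rank, $\operatorname{Hom}(S,V)$ is orientable. The maximal torus acts on it with weights $v_j\pm s_i$, so its rational Euler class is
$$\pm\prod_{i,j}(v_j^2-s_i^2),$$
where $s_i^2$ and $v_j^2$ are the Pontryagin roots. Our isomorphism therefore sends $c_{\rm top}(\mathcal E)$ to the Euler class of the real bundle $\mathcal E$, up to sign. This class is nonzero by Lemma A.6, so every continuous section has a zero. ∎

*Proof of Theorem 4.2.* By Lemmas A.7, A.5 and A.4, every real $T$ is a limit of real decomposable tuples. Lemma A.1 completes the proof. ∎

### A.5 Bounding the error below the threshold

We follow Warren's counting method [18]. It gives that $N\ge p$ real polynomials of degree at most $a$ in $p$ variables take at most $(8eaN/p)^p$ sign patterns in $\{-,0,+\}^N$ (see [19]).

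*Proof of Theorem 4.3.* Project orthogonally onto the tuples with $\sum_jW^j=0$, and identify this space isometrically with $\mathbb R^D$. The projection removes the base.

A matrix of rank at most $r$ is described by $r$ spanning rows and the coefficients of the remaining rows. So the projected represented tuples are covered by at most $2^{mC}\le2^p$ polynomial images of $\mathbb R^p$, each of degree at most 3. Since $p<D$, their closure has measure zero.

For the second claim, the tasks project to $z\sim\mathcal N(0,I_D)$. Let $\Phi$ be the standard normal distribution function, let $q=\lceil5000^{1/\delta}\rceil$, and define $\kappa(z)=(\lfloor q\Phi(z_i)\rfloor)_i$. Then $\kappa(z)$ is uniform on $q^D$ values.

On each polynomial image, $\kappa$ is determined by the signs of $(q-1)D$ polynomials of degree at most 3. Using $(D/p)^p\le e^{D/e}$, the number of values $\kappa(\hat z)$ over all projected represented tuples $\hat z$ is at most
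$$2^p(66qD/p)^p\le191^Dq^{(1-\delta)D}.$$
The number of integer vectors $v$ with $\|v\|_1\le2D$ is at most $4^D\sum_{v\in\mathbb Z^D}2^{-\|v\|_1}=12^D$. Hence, except with probability $(2292\,q^{-\delta})^D\le2^{-D}$, every $\hat z$ satisfies $\|\kappa(z)-\kappa(\hat z)\|_1>2D$.

On this event, $q\sum_i|\Phi(z_i)-\Phi(\hat z_i)|\ge D$. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz,
$$\|z-\hat z\|_2^2\ge\frac{\|z-\hat z\|_1^2}{D}\ge\frac{2\pi D}{q^2}\ge5000^{-2/\delta}D\ge e^{-18/\delta}D .$$
The projection does not increase distances, so the bound follows. ∎

### A.6 Proofs of the corollaries

*Proof of Corollary 4.4.* In part 1, Assumption 4.1(a) is immediate. In part 2, put $x=r/n$. The stated inequality is $C\bar\rho=Cx(2-x)\ge J-1$, which is necessary by Theorem 4.3.

For sufficiency, odd $J\ge5$ is condition (b), so suppose $C\le J^2/4$. If $x\ge1/2$, condition (a) holds, as noted in Lemma A.2. If $x<1/2$, condition (a) reads $2Cx\ge J$. Were it false, monotonicity of $x(2-x)$ would give $C\bar\rho<J-J^2/(4C)\le J-1$, a contradiction. ∎

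*Proof of Corollary 5.1.* Apply Theorem 4.2 to each low-rank block. Unrestricted blocks are always represented, because the cosine routers are linearly independent. A client that mixes the ensemble with weights $\tau\in\Delta^{J-1}$ obtains the same network from the router $\sum_j\tau_j\boldsymbol\pi^j$. Density and continuity give the inequality between the infima. ∎

*Proof of Corollary 5.2.* By density, at a cost of $\epsilon$ in the error we may assume that $\|W^j\|\le1$ and $\operatorname{rank}(W^j-V)\le r$ for some $V$. Write $V=O|V|$ with $O$ orthogonal, and define $\Psi(X)=X(I+\epsilon O^\top X)^{-1}$. Then
$$\Psi(W^j)-\Psi(V)=(I+\epsilon W^jO^\top)^{-1}(W^j-V)(I+\epsilon O^\top V)^{-1}$$
has rank at most $r$. Take this matrix as $L_j$, and take $W=\Psi(V)=O|V|(I+\epsilon|V|)^{-1}$. Then $\|W\|\le1/\epsilon$, and
$$\|W^j-W-L_j\|=\|W^j-\Psi(W^j)\|\le\frac{\epsilon}{1-\epsilon}\le2\epsilon .$$
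Adding the initial error $\epsilon$ gives the claim. ∎
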